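# Coarsening and Criticality in Diffusion Models under Classifier-Free Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance is often said to lower the temperature of a diffusion model. The common-radius Gaussian mixtures of Pfrommer et al. [2026] include every Ising model, where this claim has a literal meaning. We ask how much guidance it takes to magnetize a disordered ferromagnet, and what the samples look like before that happens. For transitive ferromagnets with bounded interaction strength and susceptibility, we give a dimension-free criterion in terms of the covariance spectrum. On a lattice of side $L$, at any temperature above the critical one, strong guidance of strength $\gamma$ blurs the initial noise at radius $\xi\sqrt{\log\gamma}$ and takes its sign, where $\xi$ is the correlation length of the data. Collapse therefore requires $\log\gamma\gg L^2$. Before it, the samples follow the sign of the Bargmann–Fock field, which no Ising ferromagnet approximates. At a critical point the answer is very different. For the critical Curie–Weiss model, guidance changes the critical exponent continuously and creates spontaneous magnetization exactly when $\gamma>2$.

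## 1 Introduction

Classifier-free guidance [Ho and Salimans, 2022] extrapolates from an unconditional flow past a conditional one. It is motivated by the tilted density $p(x|c)^\gamma p(x)^{1-\gamma}$. Guidance does not sample this density exactly [Du et al., 2023; Bradley and Nakkiran, 2024], but $\gamma$ is still commonly read as an inverse temperature.

Pfrommer et al. [2026] recently proposed a tractable nonlinear model of guidance. Its conditional distribution is a Gaussian mixture whose means share a common radius, and its unconditional distribution is one Gaussian at their center. They show that guidance magnifies the mixture and reweights it toward the sample generated from zero noise.

The vertices of a hypercube share a common radius, so this model contains every distribution on binary images. We take that distribution to be an Ising model at inverse temperature $\beta$ and ask: **can guidance create long-range order that the data do not have?**

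Existing accounts disagree. For well-separated components, the tilted density describes an Ising model at inverse temperature $\gamma\beta$, which orders once $\gamma>\beta_c/\beta$. A Gaussian approximation of the data instead gives domains of size $\sqrt\gamma$. The zero-noise sample does not decide the matter, since here it is equidistant from all the modes. We show that both predictions are wrong.

**Contributions.** All results concern the exact nonlinear guided flow.

1. We locate the collapse of a transitive ferromagnet using only the spectrum of its covariance, with constants independent of the dimension (Theorem 3.1).
2. On lattices, throughout the high-temperature phase, we identify the strongly guided sample as an explicit function of its seed (Theorem 3.2). Its domains have size $\sqrt{\log\gamma}$ and a universal shape.
3. For the Curie–Weiss model on $n$ spins with $\beta<1$, collapse occurs at $\gamma\asymp n^{(1-\beta)/\beta}\log n$ (Corollary 3.3). At $\beta=1$ there is a phase transition at $\gamma=2$, and we find the order of the magnetization below, at and above it (Theorem 3.4).

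To our knowledge, these are the first rigorous scaling limits and ordering thresholds for guidance on interacting spin systems. Appendix A discusses prior work and the origins of our tools.

## 2 Guidance and Ising Preliminaries

**Notation:** For $x\in\mathbb R^n$ we write $\bar x=n^{-1}\sum_i x_i$. The all-ones vector is $\mathbf 1$, and $\Phi$ is the standard normal CDF. The order $\le$ on matrices is entrywise, while $\preceq$ is the semidefinite order. In estimates, $c$ is a positive constant that may change from line to line.

**Definition 2.1 (Transitive Ferromagnet).** Let $J\neq0$ be a symmetric $n\times n$ matrix with nonnegative entries and zero diagonal, invariant under a transitive group of permutations. Set
$$\pi(\sigma)\propto\exp(\tfrac12\sigma^\top J\sigma),\qquad\sigma\in\{\pm1\}^n.$$
Let $m(h)$ and $C(h)=\nabla m(h)$ be the mean and covariance of the law proportional to $\pi(\sigma)e^{h^\top\sigma}$, and put $C=C(0)$. The *interaction strength* and *susceptibility* are
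$$B=\sum_jJ_{ij},\qquad\chi=\sum_jC_{ij}.$$

Neither depends on $i$. The entries of $C$ are nonnegative, so its eigenvalues lie in $[0,\chi]$, and $C\mathbf 1=\chi\mathbf 1$.

Fix a contrast $b\ge1$ and take
$$p(x|c)=\sum_\sigma\pi(\sigma)\,\mathcal N(x;b\sigma,I),\qquad p(x)=\mathcal N(x;0,I).$$
This is a common-radius pair with radius $b\sqrt n$ and matching means. Under a variance-preserving schedule with signal coefficient $\alpha$, the unconditional velocity vanishes and the conditional velocity is $\dot\alpha\,b\,m(b\alpha x)$ [Pfrommer et al., 2026]. Guidance multiplies the latter by $\gamma$.

**Definition 2.2 (Guided Sample).** For $\gamma\ge1$ and a seed $Z\sim\mathcal N(0,I)$, solve
$$\frac{dx}{d\alpha}=\gamma b\,m(b\alpha x),\qquad x|_{\alpha=0}=Z.\tag{2.1}$$
The guided sample is $X=x|_{\alpha=1}$. Its *mode* is $S=\operatorname{sign}X$, the label of the nearest component.

At $\gamma=1$, the mode is a draw from $\pi$ with each spin flipped independently with probability $\Phi(-b)$. We measure order by the magnetization $\bar S$. We speak of *collapse* when $\mathbb E\bar S^2\to1$, so that all but a vanishing fraction of the spins agree.

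## 3 Ordering Thresholds for Guidance on Ferromagnets

Proofs for this section are in Appendix C. Define $\tau>0$ and a filtered seed $G$ by
$$\frac{2\tau}{n}\operatorname{tr}e^{2\tau C}=\gamma,\qquad G=\sqrt{2\tau/\gamma}\;e^{\tau C}Z.\tag{3.1}$$
Each $G_i$ is standard normal. We use two statistics of this field:
$$r=\frac{e^{2\tau\chi}}{\operatorname{tr}e^{2\tau C}},\qquad\kappa=1-\frac{\operatorname{tr}(Ce^{2\tau C})}{\chi\operatorname{tr}e^{2\tau C}}.$$
Here $r=\mathbb E\bar G^2$ is the share of variance in the constant direction, and it increases with $\gamma$. The number $\kappa=(2\chi)^{-1}\sum_jC_{ij}\,\mathbb E(G_i-G_j)^2$ measures the roughness of $G$.

**Theorem 3.1 (Spectral Criterion for Collapse).** *There are $c,\eta>0$, depending only on upper bounds for $B$ and $\chi$, such that for every transitive ferromagnet and all $b,\gamma\ge1$:*

1. $\mathbb E\bar S^2\le c\,r^\eta$;
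2. $\mathbb P(S_i\ne\operatorname{sign}G_i)\le c\,\kappa^\eta$;
3. $\mathbb P(S_i\ne\operatorname{sign}\bar Z)\le c\,(1-r)^\eta$.

*In particular, for bounded $B$ and $\chi$, the magnetization vanishes if $r\to0$, and the samples collapse if $r\to1$.*

**Approach Sketch:** In a suitable time variable, (2.1) is nearly linear until shortly before $\tau$. Most spins then become frozen within a bounded further time. The difficulty is that $\tau$ is unbounded, and nonlinear errors can grow at rate $\chi$, which may far exceed the growth rate of the solution. We avoid this loss by estimating the Jacobian of the flow, which a correlation inequality bounds entrywise by $e^{tC}$.

### 3.1 Universal Coarsening on Lattices

Consider the torus $(\mathbb Z/L\mathbb Z)^d$, with $J_{xy}=\beta$ for nearest neighbors and zero otherwise. Fix $d\ge1$ and $0<\beta<\beta_c(d)$, where $\beta_c(1)=\infty$. Let $C^\infty$ be the two-point function on $\mathbb Z^d$, and define
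$$\xi^2=\frac{\sum_x|x|^2C^\infty_{0x}}{2d\sum_xC^\infty_{0x}},\qquad\ell=\xi\sqrt{\log\gamma},\qquad Z^\ell=e^{\ell^2\Delta/2}Z.$$
Here $\Delta$ is the lattice Laplacian, so $Z^\ell$ is the seed blurred with standard deviation $\ell$ in each direction.

**Theorem 3.2 (Guidance Blurs and Thresholds the Seed).** *Let $L,\gamma\to\infty$ at arbitrary relative rates. Uniformly in $b\ge1$ and in the site $x$,*
$$\mathbb P(S_x\ne\operatorname{sign}Z^\ell_x)\to0.$$
*Moreover:*

1. *$\mathbb E\bar S^2\to1$ if and only if $\log\gamma/L^2\to\infty$, and $\mathbb E\bar S^2\to0$ if and only if $\log\gamma/L^2\to0$.*
2. *If $\log\gamma/L^2\to0$, then $(S_{\lfloor\ell z\rfloor})_{z\in\mathbb R^d}$ converges in finite-dimensional distributions to the sign of the Bargmann–Fock field, the centered Gaussian field with covariance $e^{-|z-z'|^2/4}$.*
3. *In the same regime, the law of $S$ is eventually at total variation distance at least $1/100$ from every zero-field Ising model with nonnegative couplings, of any range and strength.*

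**Interpretation:** Guidance enlarges domains and erases everything about their shape. The only trace of the data in the limit is the number $\xi$. By part 3, no change of temperature has this effect.

The nonlinearity of the flow is essential. If the mixture is replaced by a Gaussian with the same covariance, the guided sample is $(I+b^2C)^{\gamma/2}Z$, a blur at radius of order $\sqrt\gamma$. The filter for the mixture is $\gamma^{(1+o(1))C/(2\chi)}$, and collapse takes exponentially more guidance.

### 3.2 A Phase Transition at Finite Guidance

The Curie–Weiss model has $J_{ij}=\beta/n$ for all $i\ne j$, and its critical point is $\beta=1$.

**Corollary 3.3 (Mean-Field Threshold).** *Fix $0<\beta<1$ and let $\gamma_n=n^{(1-\beta)/\beta}\log n$. As $n\to\infty$, we have $\mathbb E\bar S^2\to0$ if $\gamma/\gamma_n\to0$, and $\mathbb E\bar S^2\to1$ if $\gamma/\gamma_n\to\infty$.*

At $\beta=1$ the susceptibility diverges, and Theorem 3.1 gives no information. The data are still unmagnetized, with $\bar\sigma$ of order $n^{-1/4}$ [Ellis and Newman, 1978].

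**Theorem 3.4 (Critical Guidance Strength).** *Let $\beta=1$, and fix $b\ge1$ and $\gamma>1$. Define*
$$\rho_n=\begin{cases}n^{-(2-\gamma)/4},&1<\gamma<2,\\(\log n)^{-1/2},&\gamma=2,\\1,&\gamma>2.\end{cases}$$
*For every $\varepsilon>0$ there is a $c$ such that, for all large $n$,*
$$\mathbb P\big(\rho_n/c\le|\bar S|\le c\rho_n\big)\ge1-\varepsilon.$$

**Interpretation:** Any fixed decrease in temperature would magnetize this model. Guidance of strength at most $2$ does not, and instead moves the exponent continuously from $1/4$ to $0$. The threshold is the same for every contrast $b$.

There is a simple heuristic for the value $2$. The variance of $\sqrt n\,\bar\sigma$ has order $\sqrt n$, and guidance raises Gaussian variances to the power $\gamma$ [Bradley and Nakkiran, 2024]. The result $n^{\gamma/2}$ reaches the largest possible order, $n$, at $\gamma=2$. Since Gaussian reasoning fails in Theorem 3.2, our proof follows the nonlinear flow through all scales.

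## 4 Discussion and Conclusion

In the common-radius model, the guidance needed for long-range order is exponential in $L^2$ on a high-temperature lattice, polynomial in $n$ in high-temperature mean field, and bounded at the mean-field critical point. It is governed by the correlations of the data, which the radius and the number of modes do not detect. Whether a fixed guidance strength can magnetize the critical Ising model on a lattice remains open.

## A Extended Prior Work

**Guidance on Gaussians and mixtures.** The model is due to Pfrommer et al. [2026]. Their density formula involves the inverse flow map, which they evaluate in one dimension and along symmetric rays. Their general bounds on its squared norm differ by a factor $e^{\gamma b^2n}$ in our setting and do not determine the law of $S$.

Wu et al. [2024] and Chidambaram et al. [2024] study guidance toward one component of a mixture. Li et al. [2025] describe the amplification of principal components by linear flows. In high dimension, Pavasovic et al. [2025] find that the distortion from guidance vanishes for two clusters. Ventura et al. [2026] argue by mean-field methods that it persists for exponentially many random classes. In those mixtures each class is a single Gaussian, whereas ours has $2^n$ components with interacting weights.

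**Spin systems and pattern formation.** Biroli and Mézard [2023] analyze unguided diffusion for the Curie–Weiss model. Closest in spirit is Ambrogioni [2026], who relates pattern formation in diffusion models to out-of-equilibrium transitions, tests a Gaussian prediction for domain seeding, and experiments with guidance pulses.

Approximating a quenched system by the sign of a diffusing Gaussian field goes back to Ohta et al. [1982]. Hairer et al. [2023] prove that the Bargmann–Fock field emerges from the Allen–Cahn equation with small random data. We borrow their division into a linear stage and a saturation stage. Our drift is nonlocal and has no closed form, so the estimates are different.

**Correlation inequalities.** Our main input is the inequality of Ding et al. [2023]. Combining it with an interpolation in the coupling strength, as in Lemma C.1(c), follows an idea of Bauerschmidt and Dagallier [2024].

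## B Limitations and Extended Discussion

We assume exact scores, deterministic sampling and a Gaussian unconditional model. The proofs use ferromagnetism, transitivity and spin-flip symmetry. The constants in Theorem 3.1 are not optimized, and Theorem 3.4 covers only the mean-field critical point. We report no experiments and make no claim about trained networks.

## C Deferred Proofs

We use the FKG and Griffiths inequalities [Friedli and Velenik, 2017, Chapter 3] and the Gaussian Poincaré inequality $\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2$. We also use that centered jointly Gaussian variables with correlation $\varrho$ have sign correlation $\frac2\pi\arcsin\varrho$. In Sections C.1–C.3, constants depend only on upper bounds for $B$ and $\chi$.

### C.1 Bounds on the denoiser

**Lemma C.1.** *Let $\Theta=e^{6B\chi}$.*

*(a) $0\le C(h)\le C$ for all $h\in\mathbb R^n$.*

*(b) $\tanh(h_i-B)\le m_i(h)\le\tanh(h_i+B)$.*

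*(c) $\sum_{j,k}\sup_h|\partial_kC_{ij}(h)|\le\Theta$ for every $i$.*

*(d) $m(y\mathbf 1)=\mu(y)\mathbf 1$, where $\chi y/(1+2\Theta y)\le\mu(y)\le\chi y$ for $y\ge0$.*

*Proof.* In (a), the lower bound is FKG. The upper bound is Corollary 1.3 of Ding et al. [2023], which holds for every finite ferromagnet and fields of arbitrary signs. Part (b) follows by conditioning on all spins other than $i$.

For (c), let $Q=J+BI$. This matrix is positive semidefinite, with nonnegative entries and row sums $2B$. For $\theta\in[0,1]$ put
$$\Lambda_\theta(h)=\log\sum_\sigma\exp\big(\tfrac\theta2\sigma^\top Q\sigma+h^\top\sigma\big).$$
Then $\partial_\theta\Lambda=\frac12\operatorname{tr}(Q\nabla^2\Lambda)+\frac12\nabla\Lambda^\top Q\nabla\Lambda$. With $W=(\nabla^2\Lambda)Q$, the third derivatives in $h$ satisfy
$$\partial_\theta\Lambda_{ijk}=\mathcal L\Lambda_{ijk}+\sum_l\big(W_{il}\Lambda_{ljk}+W_{jl}\Lambda_{ilk}+W_{kl}\Lambda_{ijl}\big),$$
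where $\mathcal L=\frac12\operatorname{tr}(Q\nabla^2)+\nabla\Lambda^\top Q\nabla$ is a diffusion generator. Part (a) for the couplings $\theta J$, together with Griffiths' monotonicity in the couplings, gives $0\le W\le CQ$.

All derivatives of $\Lambda$ of positive order are bounded. The maximum principle therefore gives, for $M_{ijk}(\theta)=\sup_h|\Lambda_{ijk}|$,
$$M_{ijk}(\theta)\le\mathbb 1_{i=j=k}+\int_0^\theta\sum_l\big((CQ)_{il}M_{ljk}+(CQ)_{jl}M_{ilk}+(CQ)_{kl}M_{ijl}\big)\,d\theta'.$$
The rows and columns of $CQ$ sum to $2B\chi$. Grönwall's inequality for $\max_i\sum_{j,k}M_{ijk}$ proves (c).

For (d), transitivity gives the form of $m(y\mathbf 1)$. We have $\mu(0)=0$, $0\le\mu'\le\mu'(0)=\chi$, $|\mu''|\le\Theta$ and $\chi\ge1$. For $y\le1/\Theta$ this gives $\mu(y)\ge\chi y(1-\Theta y/2)\ge\chi y/(1+\Theta y)$. For larger $y$, monotonicity gives $\mu(y)\ge\chi/(2\Theta)$. ∎

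### C.2 Linear growth and freezing

Continue (2.1) to all $\alpha\ge0$. Set $t=\gamma b^2\alpha^2/2$ and $h=b\alpha x=\sqrt{2t/\gamma}\,x$. Then
$$\dot h=m(h)+\frac h{2t},\qquad S=\operatorname{sign}h(t_*),\qquad t_*=\gamma b^2/2.\tag{C.1}$$
The Jacobian $D=\partial x/\partial Z$ solves $\dot D=C(h)D$ with $D(0)=I$. By Lemma C.1(a) and Picard iteration,
$$0\le D(t)\le e^{tC}.\tag{C.2}$$

Define the linearized solution and its coordinate variance by
$$g(t)=\sqrt{2t/\gamma}\,e^{tC}Z,\qquad a(t)^2=\frac{2t}{\gamma n}\operatorname{tr}e^{2tC}.$$
Thus $a(\tau)=1$ and $g(\tau)=G$. The function $\lambda(t)=\operatorname{tr}(Ce^{2tC})/\operatorname{tr}e^{2tC}$ is nondecreasing, with $\lambda(0)=1$. Since $\dot a/a=\lambda+1/(2t)$,
$$a(v)\le e^{-(t-v)}a(t)\qquad(v\le t).\tag{C.3}$$
Also $2\tau\le\gamma\le2\tau e^{2\chi\tau}$, so $1/c\le\tau\le t_*$.

**Lemma C.2 (Linear Stage).** *For all $i$ and $t$, $\mathbb E(h_i(t)-g_i(t))^2\le\Theta\,a(t)^3$.*

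*Proof.* Both $h$ and $g$ are odd in $Z$, hence centered. Poincaré's inequality, (C.2) and transitivity give $\mathbb Eh_k(v)^2\le a(v)^2$.

Let $N(v)=C-\mathbb E\,C(h(v))$. This matrix is symmetric and entrywise nonnegative. By Lemma C.1(c), its row sums, and hence its operator norm, are at most $\Theta a(v)$.

Put $R(t)=e^{tC}-D(t)$. Duhamel's formula and (C.2) give
$$\mathbb ER(t)=\mathbb E\int_0^te^{(t-v)C}\big(C-C(h(v))\big)D(v)\,dv\le\int_0^te^{(t-v)C}N(v)e^{vC}\,dv.$$
Since $0\le R(t)\le e^{tC}$, we have $\|R(t)\|_F^2\le\operatorname{tr}(e^{tC}R(t))$. Using (C.3),
$$\mathbb E\|R(t)\|_F^2\le\int_0^t\operatorname{tr}\big(e^{2tC}N(v)\big)\,dv\le\Theta\,a(t)\operatorname{tr}e^{2tC}.$$
Finally, Poincaré's inequality and transitivity give $\mathbb E(h_i-g_i)^2\le\frac{2t}{\gamma n}\mathbb E\|R(t)\|_F^2$. ∎

**Lemma C.3 (Freezing).** *Once $|h_i|>B$, the sign of $h_i$ never changes and $|h_i|$ increases. Moreover, with $c_0=\operatorname{sech}^2(2B+1)$, for $t\ge\tau$ and $0<\delta\le B+1$,*
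$$\mathbb P(|h_i(t)|\le\delta)\le c\,\big(\delta e^{-c_0(t-\tau)}\big)^{1/4}.$$

*Proof.* The first claim follows from (C.1) and Lemma C.1(b).

Put $\varepsilon=\delta e^{-c_0(t-\tau)}$, which we may assume is at most $1$. Choose $t_0\le\tau$ with $a:=a(t_0)=\varepsilon^{3/4}$. Let $w\ge0$ be the normalized $i$th row of $e^{t_0C}$, and decompose $Z=\zeta w+Z^\perp$ orthogonally. Then $g_i(t_0)=a\zeta$.

Condition on $Z^\perp$. By (C.2), $p=\partial_\zeta h$ is nonnegative, so $\mathcal I=\{\zeta:|h_i(t)|\le\delta\}$ is an interval. For $\zeta\in\mathcal I$, the first claim forces $|h_i|\le B+1$ on $[0,t]$. Hence $C_{ii}(h)=1-m_i(h)^2\ge c_0$ there, and $\dot p_i\ge c_0p_i$. It follows that $p_i(t)\ge e^{c_0(t-\tau)}p_i(t_0)$.

Integrating over $\mathcal I$ shows that $h_i(t_0)$ varies by at most $2\varepsilon$ on $\mathcal I$. The points of $\mathcal I$ with $|h_i(t_0)-a\zeta|\le\varepsilon$ therefore form a set of diameter at most $4\varepsilon/a=4\varepsilon^{1/4}$, which also bounds its Gaussian measure. By Lemma C.2, the event $|h_i(t_0)-a\zeta|>\varepsilon$ has unconditional probability at most $\Theta a^3/\varepsilon^2=\Theta\varepsilon^{1/4}$. ∎

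### C.3 Proof of Theorem 3.1

**Proof of 1.** Fix $T\ge0$. Put $t=\min(\tau+T,t_*)$ and $\delta=e^{-c_0T}$, and let $f(z)$ be $z/\delta$ clipped to $[-1,1]$.

If $t=t_*$, then $f(h_i(t))=S_i$ unless $|h_i(t)|\le\delta$. Otherwise $t=\tau+T$, and $f(h_i(t))=S_i$ unless $|h_i(t)|\le B+1$. In both cases Lemma C.3 gives
$$\mathbb P\big(f(h_i(t))\ne S_i\big)\le ce^{-c_0T/4}.$$

The average $Y=n^{-1}\sum_if(h_i(t))$ is odd in $Z$. By (C.2), $0\le\partial Y/\partial Z_j\le(n\delta)^{-1}\sqrt{2t/\gamma}\,e^{\chi t}$. Since $r=2\tau e^{2\chi\tau}/(\gamma n)$ and $\tau\ge1/c$, Poincaré's inequality gives
$$\mathbb EY^2\le\delta^{-2}\,\frac t\tau\,e^{2\chi(t-\tau)}\,r\le e^{c_1T}r$$
for a constant $c_1$. Thus $\mathbb E\bar S^2\le2e^{c_1T}r+ce^{-c_0T/4}$. Choose $T$ so that $e^{c_1T}=r^{-1/2}$.

**Proof of 2.** We compare $h$ with a spatially constant solution started shortly before $\tau$. Choose $t_0\le\tau$ with $a:=a(t_0)=\kappa^{1/(1+2\chi)}$. We may assume that $a$ is below a small constant. By (C.3), $\tau-t_0\le\log(1/a)$.

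Write $\kappa(t)=\operatorname{tr}\big((I-C/\chi)e^{2tC}\big)/\operatorname{tr}e^{2tC}$. Between $t_0$ and $\tau$ the numerator does not decrease, and the denominator grows by a factor at most $a^{-2\chi}$. Hence $\kappa(t_0)\le a^{-2\chi}\kappa=a$.

Let $\zeta=g(t_0)/a$ and $P_T=e^{T(C-\chi I)}$. The matrix $P_T$ is stochastic, and $P_T\succeq I-T(\chi I-C)$. By transitivity,
$$\sum_j(P_T)_{ij}\,\mathbb E(\zeta_i-\zeta_j)^2=2-2\,\frac{\operatorname{tr}(P_Te^{2t_0C})}{\operatorname{tr}e^{2t_0C}}\le2T\chi a.\tag{C.4}$$

Set $\Gamma=(B+1)e^{2\Theta(B+1)}$ and $T_1=\lceil\log(\Gamma/a^2)\rceil$, and define
$$\varepsilon_j=|h_j(t_0)/a-\zeta_j|+|\zeta_j-\zeta_i|,\qquad\mathcal E=\sup_{0\le T\le T_1}(P_T\varepsilon)_i.$$
For $k-1\le T\le k$ we have $P_T\le e^\chi P_k$. Summing over $1\le k\le T_1$ and using Lemma C.2 and (C.4) gives $\mathbb E\mathcal E\le cT_1^{3/2}a^{1/2}$. So, outside an event of probability at most $ca^{1/5}$,
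$$a^{1/5}\le|\zeta_i|\le1/a,\qquad\mathcal E\le a^{1/4}.\tag{C.5}$$

Assume (C.5) and, by symmetry, $\zeta_i>0$. Since $G$ is a positive multiple of $P_{\tau-t_0}\zeta$, we have $G_i>0$. It remains to show that $S_i=1$.

Let $y(t)\mathbf 1$ solve the ODE in (C.1) with $y(t_0)=a\zeta_i$, and put
$$\hat y(t)=a\zeta_i\sqrt{t/t_0}\;e^{\chi(t-t_0)}.$$
Lemma C.1(d) gives $(\log y)'\le(\log\hat y)'\le(\log y+2\Theta y)'$, so $y\le\hat y\le ye^{2\Theta y}$. Define $t_1$ by $\hat y(t_1)=\Gamma$. By (C.5), $0\le t_1-t_0\le T_1$. We obtain
$$y\ge e^{-2\Theta\Gamma}\hat y\ \text{ on }[t_0,t_1],\qquad y(t_1)\ge B+1.$$

The difference $h-y\mathbf 1$ solves a linear equation with matrix $\tilde C(t)+I/(2t)$. Here $\tilde C$ is the average of $C(\cdot)$ over the segment from $y\mathbf 1$ to $h$, so $0\le\tilde C\le C$. Consequently, on $[t_0,t_1]$,
$$|h_i-y|\le\hat y\,\mathcal E/\zeta_i\le a^{1/20}\hat y.$$
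For small $a$, this shows that $h_i>0$ on $[t_0,t_1]$ and $h_i(t_1)>B$. By Lemma C.3, $h_i(t)>0$ for all $t\ge t_0$, including $t=t_*$.

**Proof of 3.** Since $C\succeq0$, we have $\kappa\le1-r$. The variable $\bar G$ is a positive multiple of $\bar Z$ and has correlation $\sqrt r$ with $G_i$. The signs of $\bar G$ and $G_i$ thus differ with probability at most $\frac12\sqrt{1-r}$. Now apply part 2. ∎

### C.4 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* For $\beta<\beta_c$, the magnetization at the center of a box with plus boundary conditions decays exponentially in the side length [Aizenman et al., 1987; see Ding et al., 2023, Corollary 1.6]. For $d=1$ this is elementary. By FKG, $C_{0x}\le ce^{-|x|/c}$ uniformly in $L$, and $C_{0x}\to C^\infty_{0x}$. In particular, $\chi$ is bounded.

Index frequencies by $k\in(2\pi/L)\mathbb Z^d\cap(-\pi,\pi]^d$. The eigenvalues of $C$ are $\hat C(k)=\sum_xC_{0x}\cos(k\cdot x)$. Nearest-neighbor correlations are at least $\tanh\beta$, by Griffiths' inequality. Together with the lattice symmetries and Taylor expansion, this gives
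$$\chi-\hat C(k)\asymp|k|^2,\qquad\chi-\hat C(k)=(1+o(1))\,\chi\xi^2|k|^2+O(|k|^4).\tag{C.6}$$
Therefore, for $t\ge1$,
$$\Psi(t):=\sum_ke^{-2t(\chi-\hat C(k))}\asymp(1+L/\sqrt t)^d.$$
Equation (3.1) reads $\gamma=2\tau e^{2\chi\tau}\Psi(\tau)/L^d$, so $2\chi\tau\sim\log\gamma$. Since $-(\log\Psi)'(t)=2\chi\kappa(t)$ is nonincreasing,
$$\chi\tau\kappa\le\log\big(\Psi(\tau/2)/\Psi(\tau)\big)\le c.$$
Thus $\kappa\to0$, and Theorem 3.1 gives $\mathbb P(S_x\ne\operatorname{sign}G_x)\to0$.

Up to positive scalars, $G$ and $Z^\ell$ are obtained from $Z$ by the Fourier multipliers
$$p_k=e^{-\tau(\chi-\hat C(k))},\qquad q_k=e^{-\ell^2\sum_j(1-\cos k_j)}.$$
Both are at most $e^{-\tau|k|^2/c}$. By (C.6), $p_k/q_k\to1$ uniformly where $\tau|k|^2$ is bounded. Hence $|p_k-q_k|\le o(1)\,e^{-\tau|k|^2/(2c)}$ uniformly in $k$, and $\sum_k(p_k-q_k)^2=o(\sum_kq_k^2)$. So the correlation of $G_x$ with $Z^\ell_x$ tends to $1$, which proves the main assertion.

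For part 1, let $\varrho_x\in[0,1]$ be the correlation of $Z^\ell_0$ and $Z^\ell_x$. Its average over $x$ is $\bar\varrho=1/\sum_kq_k^2$. This tends to $1$ exactly when $\ell/L\to\infty$, and to $0$ exactly when $\ell/L\to0$. Up to $o(1)$, $\mathbb E\bar S^2$ is the average of $\frac2\pi\arcsin\varrho_x$. By convexity, that average lies between $\frac2\pi\arcsin\bar\varrho$ and $\bar\varrho$.

For part 2, if $\ell/L\to0$, the Fourier series for $\varrho_{\lfloor\ell z\rfloor-\lfloor\ell z'\rfloor}$ is a ratio of Riemann sums in $\ell k$ with Gaussian domination. It converges to $e^{-|z-z'|^2/4}$.

For part 3, let $v=(\lfloor2\ell\rfloor,0,\dots,0)$. Then
$$\mathbb ES_0S_v=\mathbb ES_vS_{2v}\to\tfrac2\pi\arcsin e^{-1}>0.23,\qquad\mathbb ES_0S_{2v}\to\tfrac2\pi\arcsin e^{-4}<0.02.$$
For any law within total variation distance $1/100$, the first two correlations eventually exceed $0.21$, while the third is below $0.04<0.21^2$. This violates Griffiths' inequality $\mathbb E\sigma_0\sigma_{2v}\ge\mathbb E\sigma_0\sigma_v\cdot\mathbb E\sigma_v\sigma_{2v}$. ∎

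*Proof of Corollary 3.3.* Given $\sigma\sim\pi$, draw $\phi\sim\mathcal N(\beta\bar\sigma,\beta/n)$. Its marginal density is proportional to $e^{-n\phi^2/(2\beta)}\cosh^n\phi$. Laplace's method gives $\beta+\beta^2\chi=n\mathbb E\phi^2=\beta/(1-\beta)+O(1/n)$, so $\chi=1/(1-\beta)+O(1/n)$.

The other $n-1$ eigenvalues of $C$ equal $\lambda_2=(n-\chi)/(n-1)=1+O(1/n)$. Hence
$$\frac r{1-r}=\frac{e^{2\tau(\chi-\lambda_2)}}{n-1},\qquad\gamma=\frac{n-1}n\cdot\frac{2\tau e^{2\tau\lambda_2}}{1-r}.$$
Each fixed $r\in(0,1)$ is attained at $2\tau=\frac{1-\beta}\beta\log n+O(1)$, that is, at $\gamma\asymp\gamma_n$. Since $r$ increases with $\gamma$, Theorem 3.1 gives both claims. ∎

### C.5 Proof of Theorem 3.4

**High-level strategy:** We reduce the flow to a scalar equation for its spatial mean. We follow that mean through a critical window, then through a scaling regime in which the threshold appears, and finally to the end of sampling.

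**Reduction.** Put $s=\sqrt{2t}$, $u=x/\sqrt\gamma$ and $\omega=n^{-1/4}$. Then
$$u'=m(su),\qquad u(0)=Z/\sqrt\gamma,\qquad S=\operatorname{sign}u(s_*),\qquad s_*=b\sqrt\gamma.$$
Throughout, $s\le s_*$ and $n$ is large. Until stated otherwise, constants depend only on $\gamma$ and $b$.

The auxiliary variable $\phi$ of the previous proof gives $m_i(su)=\langle\tanh(\phi+su_i)\rangle_s$. Here $\langle\cdot\rangle_s$ averages over the density proportional to $e^{-nV_s(\phi)}$, where
$$V_s(\phi)=\frac{\phi^2}2-\frac1n\sum_j\log\cosh(\phi+su_j),\qquad V_s''(\phi)=\frac1n\sum_j\tanh^2(\phi+su_j).$$
Since $\langle V_s'\rangle_s=0$, we have $\bar u'=\langle\phi\rangle_s$. The minimizer $\phi_s\in[-1,1]$ of $V_s$ satisfies
$$\int_0^{\phi_s}V_s''(\phi)\,d\phi=H_s:=\frac1n\sum_j\tanh(su_j).\tag{C.7}$$

Along a given trajectory, define $F_s:\mathbb R\to\mathbb R$ by
$$\partial_sF_s(z)=\langle\tanh(\phi+sF_s(z))\rangle_s,\qquad F_0(z)=z/\sqrt\gamma.$$
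Then $u_j=F_s(Z_j)$, $|F_s-F_0|\le s$ and $\gamma^{-1/2}\le\partial_zF_s\le c$. Write $F_s=A_s+K_s$ with $A_s$ even and $K_s$ odd. Let $\|\cdot\|$ be the supremum norm and $A_s^-$ the negative part. Note that $\|A_s\|\le s$.

**Basic estimates.** Let $\Phi_n$ be the empirical CDF of the $Z_j$. We work on the event
$$\|\Phi_n-\Phi\|+\int(1+z^2)|\Phi_n-\Phi|\,dz\le\omega,\qquad\frac1n\sum_jZ_j^4\le4.$$
Its probability tends to $1$, since the first quantity has expectation $O(n^{-1/2})$ and $\mathbb EZ_j^4=3$. Integration by parts shows that $n^{-1}\sum_jf(Z_j)=\int f\,d\Phi+O(\omega)$, simultaneously for all $f$ with $|f'(z)|\le c(1+z^2)$.

Let $\psi(z)=z-\tanh z$, so that $0\le\psi'(z)\le z^2$. Apply the preceding estimate to the odd functions $s^{-3}\psi(sK_s)$ and $\tanh(sK_s)$, and account for $A_s$ by the mean value theorem. This gives
$$H_s=s\bar u+O\big(s^3(\omega+\|A_s\|)\big),\tag{C.8}$$
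$$-c(\omega+\|A_s^-\|)\le H_s\le c(\omega+\|A_s\|).\tag{C.9}$$
We also have $\bar u=O(s+\omega)$, $n^{-1}\sum_ju_j^2=1/\gamma+O(s+\omega)$ and $n^{-1}\sum_ju_j^4\le c$. Since $\tanh^2z=z^2+O(z^4)$,
$$V_s''(\phi)=(\phi^2+s^2/\gamma)\big(1+O(\phi^2+s+\omega)\big).\tag{C.10}$$

At least $n/10$ of the $Z_j$ exceed $1$, and at least $n/10$ are below $-1$. For any $\phi$, one of these two groups has $|\phi+su_j|\ge s/\sqrt\gamma$ throughout. Thus $V_s''\ge s^2/c$ everywhere. The identity $\langle(\phi-\phi_s)V_s'\rangle_s=1/n$ now gives $\langle|\phi-\phi_s|\rangle_s\le c\omega^2/s$. Hence
$$\bar u'=\phi_s+O(\omega^2/s),\qquad\partial_sA_s(z)=\theta_s(z)\big(\phi_s+sA_s(z)\big)+O(\omega^2/s),\tag{C.11}$$
with $0<\theta_s\le1$ and $\theta_s(0)\ge1/c$. For the second formula, note that $p\mapsto\frac12[\tanh(p+q)+\tanh(p-q)]$ vanishes at $0$ and has derivative in $(0,1]$. We apply this with $p=\phi_s+sA_s(z)$, which is bounded, and $q=sK_s(z)$, which vanishes at $z=0$.

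**Step 1: The critical window.** Let $U_n(v)=\omega^{-2}\bar u(\omega v)$, so that $U_n(0)\sim\mathcal N(0,1/\gamma)$. By symmetry, it suffices to prove $\bar S\asymp\rho_n$ when $\delta\le U_n(0)\le1/\delta$, for each fixed $\delta>0$.

By (C.8) and (C.10), uniformly for bounded $v$, $U_n$ and $\varphi$,
$$n\big(V_{\omega v}(\omega\varphi)-V_{\omega v}(0)\big)=\frac{\varphi^4}{12}+\frac{v^2\varphi^2}{2\gamma}-vU_n\varphi+o(1).$$
Let $\mathcal M(v,U)$ be the mean of the density proportional to $\exp(-\varphi^4/12-v^2\varphi^2/(2\gamma)+vU\varphi)$. Convexity of $V_s$ gives uniform exponential tails, so $U_n'=\mathcal M(v,U_n)+o(1)$ while $v$ and $U_n$ are bounded.

The function $\mathcal M$ is smooth, and integration by parts gives $|\mathcal M|\le c(1+|vU|)$. Thus $U'=\mathcal M(v,U)$ with $U(0)=U_n(0)$ has a global solution. By Grönwall's inequality, $U_n-U\to0$ on bounded intervals, uniformly over our initial values.

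Furthermore, $\mathcal M$ is odd and increasing in $U$. Rescaling $\varphi$ by $1/v$ shows that $v\mathcal M(v,\delta)\to\gamma\delta$ as $v\to\infty$. Therefore $U(v)\ge\delta+\int_0^v\mathcal M(v',\delta)\,dv'\to\infty$.

Fix a large constant $M=M(\gamma,b)$. We can now choose a constant $v_1\ge M$ such that, at $s_1=v_1\omega$,
$$2M\omega^2\le\bar u(s_1)\le M'\omega^2,$$
with $M'$ independent of $n$. Put $s_0=1/(Mv_1^2)$. For large $n$ we have $s_1<s_0$.

**Step 2: The scaling regime.** We claim that on $[s_1,s_0]$,
$$\bar u(s)>M\omega^2s/s_1,\qquad\|A_s\|<2\big(s_1+\bar u(s)\big).\tag{C.12}$$
Both inequalities hold at $s_1$. Consider times up to and including their first failure.

At such times $s_1\le v_1^2\bar u/(Ms)$, so (C.8) gives $H_s=s\bar u\,(1+O(v_1^2s))$. In particular, $0<H_s\le cs^2$. By (C.10), $\int_0^{\sqrt s}V_s''\ge s^{3/2}/6>H_s$, so (C.7) gives $0<\phi_s<\sqrt s$.

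Set $w=\bar u/s^2$ and $y=\phi_s/s$. Equations (C.7), (C.10) and (C.11) give
$$\frac{y^3}3+\frac y\gamma=w\big(1+O(v_1^2s)\big),\qquad\frac{s\bar u'}{\bar u}=\frac\gamma{1+\gamma y^2/3}+\epsilon(s),\tag{C.13}$$
where $|\epsilon(s)|\le c\big(v_1^2s+s_1/(Ms)\big)\le2c/M$.

Suppose the first inequality in (C.12) becomes an equality. Then $w\le M/v_1^2\le1/M$, so $y\le c/M$. Since $\gamma>1$ and $M$ is large, (C.13) gives $s\bar u'/\bar u>1$. So $\bar u/s$ has positive derivative, which is impossible at a first contact from above.

For the second inequality, (C.11), $\phi_s>0$ and Grönwall's inequality give
$$\|A_s\|\le e^{s^2/2}\big(s_1+\bar u(s)+O(\omega^2\log n)\big)<2\big(s_1+\bar u(s)\big).$$
This proves (C.12), and hence (C.13), on all of $[s_1,s_0]$.

From now on, constants may also depend on $\delta$, $M$, $M'$ and $v_1$. By (C.13),
$$\frac{sw'}w=\gamma-2-\frac{\gamma^2y^2}{3+\gamma y^2}+\epsilon(s),\qquad\int_{s_1}^{s_0}|\epsilon(s)|\,\frac{ds}s\le c.$$
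The right side of the differential equation is negative for large $w$, and $w(s_1)\asymp1$. Thus $w\le c$, and so $y\asymp w$. The function $q=w^{-2}$ therefore satisfies
$$sq'=(4-2\gamma-2\epsilon)\,q+f,\qquad f\asymp1.$$
Solving this linear equation yields
$$q(s_0)\asymp\Big(\frac{s_0}{s_1}\Big)^{4-2\gamma}+\int_{s_1}^{s_0}\Big(\frac{s_0}s\Big)^{4-2\gamma}\frac{ds}s\asymp\rho_n^{-2}$$
in each of the three cases. Hence $\bar u(s_0)\asymp\rho_n$. Since $\gamma>1$, we also have $\omega=o(\rho_n)$.

**Step 3: The end of sampling.** On $[s_0,s_*]$ we have $1/c\le V_s''\le1$. By (C.7), $\phi_s$ and $H_s$ then have the same sign and comparable size. By (C.12), $\|A_{s_0}\|\le c\rho_n$. Equations (C.9) and (C.11) and Grönwall's inequality give $\|A_{s_*}\|\le c\rho_n$.

For the lower bound, recall that $\phi_s>0$ on $[s_1,s_0]$. With (C.9) and (C.11), this shows that on all of $[s_1,s_*]$,
$$\partial_sA_s(z)\ge-c\big(\omega+\|A_s^-\|\big).$$
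Since $\|A_{s_1}\|\le s_1$, Grönwall's inequality gives $\|A_s^-\|\le c\omega$. Consequently, $\partial_sA_s(0)\ge\phi_s/c-c\omega$ on $[s_1,s_0]$, and $\partial_sA_s(0)\ge-c\omega$ on $[s_0,s_*]$. Integrating and using (C.11),
$$A_{s_*}(0)\ge\bar u(s_0)/c-c\omega.$$

We conclude that $F_{s_*}(0)=A_{s_*}(0)\asymp\rho_n$. The slope of $F_{s_*}$ is bounded above and below, so its unique zero $z_*$ satisfies $-z_*\asymp\rho_n$. Finally, $S_j=\operatorname{sign}(Z_j-z_*)$, and therefore
$$\bar S=1-2\Phi(z_*)+O(\omega)\asymp\rho_n.\qquad∎$$
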